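# Optimal Power for Multiple Testing of Sparse Changes in Gaussian Correlations

Claude

*Autonomous unpublished manuscript*

Tests for changes in correlation are usually built from one pair of variables at a time. We study how much more can be found by using all the variables, when their dependence must be learned from the same data. The setting is two normal samples of equal size and equal variances, with dimension $p$ polynomial in the total sample size $n$, and rare, randomly placed changes of order $\sqrt{\log p/n}$. The baseline covariance matrix is drawn from a general prior with bounded variances and eigenvalues bounded below. It need not be sparse or consistently estimable.

Under a continuity condition on the average Fisher information, we bound the power of every procedure by its false discovery rate plus an explicit envelope. In this envelope the pair $(i,j)$ has efficiency $J_iJ_j$, where $J_i$ is the realized Fisher information of variable $i$ in the marginal law of the data. A procedure with finite-sample false discovery rate control attains the envelope in two cases. The first covers every such prior when the number of changes is polynomially smaller than $n$ and $p$. The second allows up to $\sqrt n$ changes per variable when $o(n)$ observations suffice to learn what $n$ observations can. In a model with of order $n$ factors and $p\gg n$, the resulting boundary for few changes lies strictly between the boundary of standard pairwise tests and that for a known baseline.

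KEY WORDS: Differential correlation; False discovery rate; Fisher information; Multiple testing; Optimal power.

## 1. INTRODUCTION

Changes in correlation between two populations are a main object of study in gene coexpression and brain connectivity analysis. Given samples from two $p$-dimensional distributions with correlation matrices $(\rho_{ij1})$ and $(\rho_{ij2})$, one tests the $q=p(p-1)/2$ hypotheses

$$H_{0ij}:\ \rho_{ij1}=\rho_{ij2},\qquad 1\le i<j\le p. \tag{1}$$

The aim is to find as many changes as possible while controlling the false discovery rate (FDR).

Cai and Liu (2016) proposed thresholding the studentized differences of sample correlations. They proved asymptotic FDR control when each variable is strongly correlated with few others, and they studied power by simulation. Related pairwise methods attain worst-case optimal rates for testing and estimation (Cai, Liu, and Xia 2013; Cai and Zhang 2016). Chen, Guo, and Qiu (2019) derived the detection boundary of a thresholding test of the global null under mixing conditions. Worst-case rates, however, do not say what can be achieved for a given kind of dependence.

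More is known for means. Arias-Castro and Chen (2017) and Abraham, Castillo, and Roquain (2024) found the multiple testing boundary under independence. Dependence helps when the precision matrix or a factor structure is known or estimable (Hall and Jin 2010; Fan, Han, and Gu 2012; Li and Zhong 2017). In problem (1) it is the *difference* of the two matrices that is thought to be sparse. The baseline may be dense, and when $p\gg n$ it may be learnable only in part. To our knowledge, the optimal power in this situation has not been determined.

We describe what is known about the baseline by a prior distribution, on which we impose no structural form. Let $f$ be the resulting marginal density of the $n\times p$ data matrix $Z$ when nothing changes, let $z_i$ be the $i$th column of $Z$, and put

$$J_i=n^{-1}\|\nabla_{z_i}\log f(Z)\|^2 .$$

Suppose that the two samples are normal with equal sizes and variances, and that a random fraction $p^{-\beta}$ of the covariances change by $\pm\delta$. Our main result is that the boundary for discovering a change at $(i,j)$ is

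$$\delta=\frac1{\sqrt{J_iJ_j}}\sqrt{\frac{8\beta\log p}{n}}. \tag{2}$$

Under the growth, eigenvalue, and continuity conditions (C1) and (C2) of Section 3, a procedure with vanishing FDR finds only a vanishing share of the changes from below this boundary (Theorem 3). Almost all changes above it can be found if the changes are few, or if the information is already reached with $o(n)$ observations (Theorem 4).

For a known baseline, $1/J_i$ is asymptotically the residual variance of variable $i$ given all the others. In general it measures the variance that cannot be removed with the data at hand. The gain over pairwise testing can be large. Take the baseline with $5\times5$ blocks and correlation $0.8$ from the simulations of Cai and Liu (2016), and place the changes at random. Their normal-approximation procedure then asymptotically needs at least 16 times the optimal sample size.

Section 2 describes the procedure and Section 3 states the main theorems. Section 4 evaluates the boundary in special cases. Section 5 discusses related ideas and limitations. The proofs follow in the supplementary section.

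## 2. FDR CONTROL PROCEDURE

Let $X_1,\dots,X_{n/2}$ and $Y_1,\dots,Y_{n/2}$ be independent normal samples with mean zero. Unknown means can be removed by an orthogonal transformation, at the cost of one observation per group. Reserve $n_c=\lceil n/(4\sqrt{\log p})\rceil$ observations of each group for confirmation. The other $N=n-2n_c$ observations are used to rank the pairs by one of two statistics.

**The split statistic.** For $k\le N/2$, put $Z_k^{\pm}=(Y_k\pm X_k)/\sqrt2$. From $Z_1^+,\dots,Z^+_{n_0}$, where $n_0=o(n)$, learn by any method odd functions $s_1,\dots,s_p:\mathbb R^p\to[-\log p,\log p]$. A typical $s_i$ is a truncated residual from regressing variable $i$ on the others. With $h=N/2-n_0$ and sums over $n_0<k\le N/2$, define

$$\hat v_{ij}=\frac1h\sum_k s_i(Z_k^+)s_j(Z_k^+)+\frac{I\{i=j\}}{\log p},$$

$$T_{ij}=\frac{\sum_k\{s_i(Z_k^+)s_j(Z_k^-)+s_j(Z_k^+)s_i(Z_k^-)\}}{\sqrt{2h(\hat v_{ii}\hat v_{jj}+\hat v_{ij}^2)}}. \tag{3}$$

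**The pooled statistic.** Stack the $X_k'$ above the $Y_k'$ in an $N\times p$ matrix $Z$, and let $H=\mathrm{diag}(-I_{N/2},I_{N/2})$. Choose unit or zero vectors $a_i(Z)\in\mathbb R^N$ such that $a_i(OZ)=Oa_i(Z)$ for every orthogonal $O$. Normalized ridge or lasso residuals from the pooled sample have this property. Define

$$T_{ij}=\frac{\sqrt N\,a_i'Ha_j}{\sqrt{1+(a_i'a_j)^2}}. \tag{4}$$

Neither statistic is a valid test of $H_{0ij}$, because a change at another pair can shift it. The reserved observations restore validity. Let $d_{ij}$ be the absolute difference between their two sample correlations, and set

$$P_{ij}=\sup_{|\rho|\le1}\mathrm P_\rho(|\hat\rho_1-\hat\rho_2|\ge d_{ij}).$$

Here $\hat\rho_1$ and $\hat\rho_2$ come from independent bivariate normal samples of size $n_c$ with common correlation $\rho$.

**Rank-and-confirm procedure.** Let $k_{ij}$ be the rank of $|T_{ij}|$ in decreasing order, with ties broken by index, and let $h_q=\sum_{k\le q}1/k$. Define

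$$\hat k=\max\big\{1\le k\le q:\ \mathrm{Card}\{i<j:\ k_{ij}P_{ij}\le\alpha k/h_q^2\}\ge k\big\}.$$

Reject $H_{0ij}$ when $k_{ij}P_{ij}\le\alpha\hat k/h_q^2$. If $\hat k$ does not exist, reject nothing.

## 3. THEORETICAL PROPERTIES

FDR control requires neither sparsity nor a prior.

**Theorem 1.** *For any two centered normal populations with positive variances, the procedure satisfies $\mathrm{FDR}\le\alpha$.*

To study power, let the two covariance matrices be

$$\Sigma_1=\Sigma-D/2,\qquad \Sigma_2=\Sigma+D/2 .$$

The baseline $\Sigma=(\sigma_{ij})$ has a distribution $\pi=\pi_n$, which may be a point mass. Write $\Omega=(\omega_{ij})=\Sigma^{-1}$. The matrix $D$ is symmetric, has zero diagonal, and is independent of $\Sigma$. Its entries above the diagonal are independent, with

$$\mathrm P(D_{ij}=\delta)=\mathrm P(D_{ij}=-\delta)=\epsilon/2,\qquad \mathrm P(D_{ij}=0)=1-\epsilon,$$

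where $\epsilon=p^{-\beta}$ and $\delta^2=8r\log p/n$. The constants $0<\beta<2$ and $r>0$ are fixed. Thus $H_{0ij}$ holds exactly when $D_{ij}=0$.

**(C1)** For constants $\gamma,c_0\in(0,1)$, we have $n^\gamma\le p\le n^{1/\gamma}$ and $p^{1-\beta}\le\sqrt n$. Moreover, $\lambda_{\min}(\Sigma)\ge c_0$ almost surely, and $\mathrm P(\max_i\sigma_{ii}\le1/c_0)\to1$.

The largest eigenvalue of $\Sigma$ may be of order $p$. The matrix Bernstein inequality (Tropp 2012) gives $\|D\|\le Cn^{-1/4}\log p$ outside an event of probability $O(p^{-4})$. On that exceptional event the law of the data may be defined arbitrarily.

Let $q_1$ be the number of changes, and define

$$\mathrm{Power}=\mathrm E\{\text{number of true rejections}/\max(q_1,1)\}.$$

In the results on power, both Power and FDR are averaged over $\Sigma$ and $D$. We write $\mathrm P_0$ for the law with $D=0$.

We first give a guarantee for any learning method. For the split statistic, let $x\sim N(0,\Sigma)$ and hold $\Sigma$ and the functions $s_i$ fixed. Put

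$$v_{ij}=\mathrm E_x s_i(x)s_j(x)+\frac{I\{i=j\}}{\log p},\qquad g_i=\frac{\mathrm E_x\{s_i(x)\Omega x\}}{\sqrt{v_{ii}}},\qquad c_{ij}=\frac{v_{ij}}{\sqrt{v_{ii}v_{jj}}}.$$

For the pooled statistic, put $g_i=\Omega Z'a_i/\sqrt N$ and $c_{ij}=a_i'a_j$. In both cases, with $g_{ik}$ the $k$th entry of $g_i$, define the efficiency

$$\Lambda_{ij}=g_{ii}^2g_{jj}^2/(1+c_{ij}^2).$$

For linear regression residuals in (3), apart from truncation, $\Lambda_{ij}=1/(v_{ii}v_{jj}+v_{ij}^2)$. It is then governed by the prediction errors of the two variables.

The pooled statistic will be analyzed when the changes are few, in the sense that

$$\beta>1\quad\text{and}\quad p^{2-\beta}\le n^{1-\gamma}. \tag{5}$$

**Theorem 2.** *Assume (C1) and $1/\log p\le\alpha<1$. Use the split statistic, or assume (5) and use the pooled statistic. Then, for every fixed $\zeta>0$,*

$$\mathrm{Power}\ge\frac1q\sum_{i<j}\mathrm P_0(r\Lambda_{ij}>\beta+\zeta)-o(1).$$

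We now identify the largest possible efficiency. For $t>-c_0$, let $Z^{N,t}$ have $N$ rows that are independent $N(0,\Sigma+tI)$ vectors given $\Sigma$. Let $f_{N,t}$ be its marginal density, and define

$$U=Z^{N,t}(\Sigma+tI)^{-1},\qquad m^{N,t}=-\nabla\log f_{N,t}(Z^{N,t})=\mathrm E(U\mid Z^{N,t}).$$

Their columns are denoted by $u_i$ and $m_i^{N,t}$. Set

$$J_i=\frac{\|m_i^{n,0}\|^2}{n},\qquad \bar J(N,t)=\frac{\mathrm E\|m^{N,t}\|_F^2}{Np},\qquad \Psi_n(x)=\frac1q\sum_{i<j}\mathrm P(rJ_iJ_j>x).$$

The function $\bar J$ is nondecreasing in $N$, nonincreasing in $t$, and at most $1/(c_0+t)$. We require that it have no jump at $(n,0)$.

**(C2)** $\bar J(n,-t_n)-\bar J(N_n,0)\to0$ whenever $0\le t_n\to0$, $N_n\le n$, and $N_n/n\to1$.

*Remark 1.* By Helly's theorem, the monotone functions $t\mapsto\bar J(\lceil e^tn\rceil,-t)$, $|t|<c_0/2$, converge along a subsequence. At each continuity point of the limit, (C2) holds along that subsequence for the sample size $\lceil e^tn\rceil$ and the baseline $\Sigma-tI$. Only countably many $t$ are excluded.

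**Theorem 3.** *Assume (C1) and (C2). For every fixed $\zeta>0$, every multiple testing procedure, even one that knows $\pi$, $\beta$, and $r$, satisfies*

$$\mathrm{Power}\le\Psi_n(\beta-\zeta)+\mathrm{FDR}+o(1).$$

The FDR term is necessary, since a procedure may reject everything with probability $\alpha$. To attain the bound without (5), we use one more condition.

**(C3)** $\bar J(n,0)-\bar J(n_0,0)\to0$ for some $n_0=o(n)$.

**Theorem 4.** *Assume (C1), (C2), and at least one of (5) and (C3). Let $1/\log p\le\alpha<1$. There is a ranking statistic, depending on $\pi$ but not on the values of $\beta$ and $r$, for which the procedure satisfies*

$$\mathrm{Power}\ge\Psi_n(\beta+\zeta)-o(1)$$

*for every fixed $\zeta>0$. Consequently, if $\Psi_n$ converges pointwise to a function $\Psi$ that is continuous at $\beta$, then*

$$\inf_{\text{all procedures}}(\mathrm{FDR}+1-\mathrm{Power})\to1-\Psi(\beta).$$

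## 4. SPECIAL CASES

Call an array $(x_i)$ or $(x_{ij})$ *negligible* if, for each $\kappa>0$, the average of $\mathrm P(|x_i|>\kappa)$ over variables, or of $\mathrm P(|x_{ij}|>\kappa)$ over pairs, tends to zero. If $J_i-1/v$ is negligible for a constant $v$, the boundary in Theorems 3 and 4 is $r=\beta v^2$.

The first case is that of a baseline whose being unknown costs nothing.

**Proposition 1.** *Assume (C1).*

*(a) If the support of $\pi$ is covered by $e^{o(np)}$ Frobenius balls of radius one, then (C2) and (C3) hold and $J_i-\omega_{ii}$ is negligible.*

*(b) Suppose that $\Sigma$ is nonrandom and $\max_i\sum_j|\omega_{ij}|\le n^{1/6}$. Take $n_0=\lceil n/\log p\rceil$. Let $w_i$ minimize $\sum_{k\le n_0}(w'Z_k^+)^2$ over vectors $w$ with $i$th entry one and $\|w\|_1\le n^{1/5}$. If $s_i(x)$ is $w_i'x$ truncated at $\pm\log p$, then $\Lambda_{ij}-\omega_{ii}\omega_{jj}$ is negligible.*

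Part (a) covers correlation matrices for which $\Sigma$ or $\Omega$ has $o(n/\log p)$ nonzero entries per row, and those with $o(n/\log p)$ factors. Part (b) gives a polynomial-time procedure that uses no prior and matches the envelope for known $\Sigma$.

In the second case the baseline can be learned only in part.

**Proposition 2.** *Let $\Sigma=\sigma^2I+LL'$, where $0<\sigma^2<1$ and $L$ is a $p\times k$ matrix of independent $N(0,(1-\sigma^2)/k)$ variables. Assume the growth conditions in (C1), $p/n\to\infty$, and $n/k\to y\in(0,\infty)$. Then (C1) and (C2) hold, and $J_i-1/v$ is negligible, where $v\in(\sigma^2,1)$ solves*

$$v=\sigma^2+\frac{(1-\sigma^2)v}{v+(1-\sigma^2)y}. \tag{6}$$

*Under (5), the pooled statistic with $a_i\propto(ZZ')^{-1}z_i$ attains the boundary $r=\beta v^2$.*

For comparison, let $\rho_{ij}$ denote the baseline correlations.

**Proposition 3.** *Under (C1), for every fixed $\zeta>0$, the normal-approximation procedure LCT-N of Cai and Liu (2016) satisfies*

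$$\mathrm{Power}\le\frac1q\sum_{i<j}\mathrm P\Big\{\frac{r}{\sigma_{ii}\sigma_{jj}(1-\rho_{ij}^2)^2}>\beta-\zeta\Big\}+\mathrm{FDR}+o(1).$$

For unit variances, $1-\rho_{ij}^2$ is the error in predicting one member of the pair from the other. The optimal procedure uses all the variables for this purpose. In Proposition 2, the arrays $\rho_{ij}$, $\sigma_{ii}-1$, and $\omega_{ii}-\sigma^{-2}$ are negligible. Under (5), LCT-N therefore fails for $r<\beta$, a known baseline gives the boundary $\beta\sigma^4$, and the true boundary $\beta v^2$ lies strictly between the two.

## 5. DISCUSSION

### 5.1 Relations to Earlier Work

Screening followed by confirmation is due to Wasserman and Roeder (2009). Theorem 1 applies the weighted form of the procedure of Benjamini and Yekutieli (2001); see Blanchard and Roquain (2008). The sums and differences in (3) go back to Pitman (1939). Products of regression residuals were used by Xia, Cai, and Cai (2015) to compare precision matrices. Spectral transformations related to that in Proposition 2 were used by Shah et al. (2020) to remove confounding.

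Lemma 1 below uses the integration-by-parts method for orthogonal matrix integrals; compare Collins, Guionnet, and Maurel-Segala (2009). Lemma 3 adapts the idea of proving concentration by a small Gaussian side channel, as in Barbier (2021). The contribution of this article is the envelope for a general prior and its attainment.

### 5.2 Limits of the Results

If both (5) and (C3) fail, Theorem 3 and the split case of Theorem 2 still apply, but we have not shown that they match. The power results assume normality, equal group sizes, equal variances in the two groups, and randomly located changes. For a general prior, the optimal ranking may be hard to compute. The results are first order in $\log p$, and we make no claim about power at moderate sample sizes.

## SUPPLEMENTARY MATERIALS: PROOFS

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms, and $\langle A,B\rangle=\mathrm{tr}(A'B)$. Constants $c,C$ depend only on $c_0,\gamma,\beta,r$. Put $\bar q=q\epsilon$, so that $q_1/\bar q\to1$ in $L^2$.

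### S.1 Preliminary Results

Let $O$ be Haar distributed on $SO(N)$, and let $Q=O'HO$. For symmetric $A$, the subscript $A$ refers to this law tilted by $\exp\{\mathrm{tr}(QA)\}$.

**Lemma 1.** *For large $N$, $\|A\|\le cN$, and symmetric $B$,*

$$\|\mathrm E_AQ-2A/N\|\le C(\|A\|^3/N^3+\|A\|_*/N^2), \tag{7}$$

$$\big|\mathrm{var}_A\,\mathrm{tr}(QB)-2\|B\|_F^2/N\big|\le C(\|A\|\|B\|_F^2+\|B\|_*^2)/N^2. \tag{8}$$

*Uniformly over $A$ of rank at most six with $\|A\|=O(\sqrt{N\log N})$,*

$$\log\mathrm E\exp\{\mathrm{tr}(QA)\}=\|A\|_F^2/N+o(1). \tag{9}$$

*Proof.* Give $SO(N)$ the metric in which the matrices $K_{ab}=e_ae_b'-e_be_a'$, $a<b$, are orthonormal. Its Ricci curvature is $(N-2)/2$, and the Hessian of $\mathrm{tr}(QA)$ has norm at most $8\|A\|$. The Bakry–Émery criterion states that a density $e^{-V}$ with $\mathrm{Ric}+\mathrm{Hess}\,V\ge\lambda>0$ satisfies $\mathrm{var}\,F\le\lambda^{-1}\mathrm E|\nabla F|^2$ (Bakry, Gentil, and Ledoux 2014). Hence

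$$\mathrm{var}_AF(Q)\le Cb^2/N \tag{10}$$

whenever $F$ is $b$-Lipschitz in the Frobenius norm.

Write $F_B=\mathrm{tr}(QB)$. We have $\sum K_{ab}^2=-(N-1)I$ and $\sum K_{ab}QK_{ab}=Q-(\mathrm{tr}\,Q)I=Q$, so the Laplacian of $F_B$ is $-2NF_B$. Since $Q^2=I$,

$$\nabla F_A\cdot\nabla F_B=2\langle QA-AQ,\,QB-BQ\rangle=4\,\mathrm{tr}(AB)-4\,\mathrm{tr}(AQBQ).$$

Integration by parts gives, for smooth $G$,

$$2N\,\mathrm E_A(F_BG)=\mathrm E_A(\nabla F_B\cdot\nabla G+G\,\nabla F_B\cdot\nabla F_A).$$

Take $G=1$ and put $\bar Q=\mathrm E_AQ$. Then $\bar Q=(2/N)(A-\mathrm E_AQAQ)$, and so $\|\bar Q\|\le4\|A\|/N$. Expanding $A$ in its eigenvectors and applying (10) gives $\|\mathrm E_AQAQ-\bar QA\bar Q\|\le C\|A\|_*/N$. This proves (7).

Taking $G=F_B-\mathrm E_AF_B$ gives

$$\tfrac N2\mathrm{var}_AF_B=\|B\|_F^2-\mathrm E_A\mathrm{tr}(BQBQ)-\mathrm{cov}_A\{F_B,\mathrm{tr}(AQBQ)\}.$$

By expanding $B$ in the same way, the second term is at most $\|\bar Q\|^2\|B\|_F^2+C\|B\|_*^2/N$ in absolute value. The function $\mathrm{tr}(AQBQ)$ is $2\|A\|\|B\|_F$-Lipschitz, so (10) bounds the covariance by $C\|A\|\|B\|_F^2/N$. This proves (8).

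Finally, $\mathrm EQ=0$. Integrating (8) twice along $sA$, $0\le s\le1$, gives (9). ∎

**Lemma 2.** *Fix $\Sigma$ and $D$, with $\lambda_{\min}(\Sigma)\ge c_0/2$. If $\|D\|_F^2(1+N\|D\|^2)\to0$, then the total variation distance between the laws of $Z'Z$ under $(\Sigma,D)$ and $(\Sigma,0)$ tends to zero, uniformly in $\Sigma$.*

*Proof.* Let $\Gamma=\Sigma^{-1/2}D\Sigma^{-1/2}/2$. Rotating the rows does not change $Z'Z$. After a Haar rotation and whitening, the data follow the mixture of the laws $N(0,I+Q\otimes\Gamma)$. With $Q^*$ an independent copy of $Q$, the second moment of the likelihood ratio against $N(0,I)$ is

$$\mathrm E\det(I-QQ^*\otimes\Gamma^2)^{-1/2}\le\mathrm E\exp\{\tfrac12\|\Gamma\|_F^2\,\mathrm{tr}(QQ^*)+N\,\mathrm{tr}\,\Gamma^4\}.$$

Conditioning on $Q^*$ and integrating (10) twice bounds this by $\exp(C\|\Gamma\|_F^4+N\,\mathrm{tr}\,\Gamma^4)$, which tends to one. ∎

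We also need the likelihood ratio $\ell$ of $(\Sigma,D)$ against $(\Sigma,0)$. Put $U=Z\Omega$ and $\tilde D=D\{I-(\Omega D)^2/4\}^{-1}$. Expanding $(\Sigma\pm D/2)^{-1}$ gives

$$\log\ell=\tfrac14\mathrm{tr}(HU\tilde DU')-\tfrac18\mathrm{tr}(UD\Omega\tilde DU')-\tfrac N4\log\det\{I-(\Omega D)^2/4\}. \tag{11}$$

The matrix $\tilde D$ vanishes outside the nonzero rows and columns of $D$, and $\|\tilde D-D\|\le C\|D\|^3$.

Next consider the scores. For $N_1\le N$ and $t_1\ge t$, obtain $Z^{N_1,t_1}$ from $Z^{N,t}$ by deleting rows and adding independent normal noise. Then $m^{N_1,t_1}$ is the conditional expectation of the retained rows of $m^{N,t}$. By exchangeability, their mean squared difference per entry equals

$$\bar J(N,t)-\bar J(N_1,t_1). \tag{12}$$

This proves the stated monotonicity of $\bar J$.

For the rest of this subsection, assume (C1) and (C2). Let $N\le n$, $N/n\to1$, and $0\ge t\to0$, and write $m=m^{N,t}$. Jensen's inequality gives $\mathrm E(\|m_i\|-C\sqrt n)_+\le\mathrm E(\|u_i\|-C\sqrt n)_+\to0$. It also gives

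$$\mathrm E\|m'm\|_F^2\le\mathrm E\|U'U\|_F^2\le C(n^2p+np^2).$$

Together with (12), these bounds show that

$$\max_i\mathrm P(\|m_i\|>C\sqrt n)\to0,\quad\text{and}\quad \frac{\|m_i\|^2}N-J_i,\ \ \frac{m_i'm_j}N\ \text{ are negligible}. \tag{13}$$

The next lemma says that even polynomially many guesses cannot predict $u_i-m_i$.

**Lemma 3.** *For each $i$, let $\mathcal L_i$ be a list of at most $p^K$ vectors of norm at most one, where $K$ is fixed. Suppose that the lists are computed from $Z^{N,t}$ and independent randomness. Then $n^{-1/2}\max_{a\in\mathcal L_i}|a'(u_i-m_i)|$ is negligible.*

*Proof.* Let $\eta=n^{-1/2}$ and write $Z^{N,t}=Z^{N,t-\eta}+\sqrt\eta\,W$, where $W$ is an independent standard normal matrix. Mark quantities at level $t-\eta$ by a dagger.

Given $\Sigma$, $Z^{N,t}$, and the lists, the vector $\xi_i=W_i/\sqrt\eta-u_i$ is centered normal with covariance at most $I/\eta$. Hence

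$$\mathrm E\max_{a\in\mathcal L_i}(a'\xi_i)^2\le CK\log p/\eta=o(n).$$

Let $\mathcal G$ be generated by $Z^\dagger$, $W$, and the randomness in the lists. Since $W_i$ is $\mathcal G$-measurable, $u_i-\mathrm E(u_i\mid\mathcal G)=\mathrm E(\xi_i\mid\mathcal G)-\xi_i$. Also $\mathrm E(u_i^\dagger\mid\mathcal G)=m_i^\dagger$. Therefore

$$u_i-m_i=\{\mathrm E(\xi_i\mid\mathcal G)-\xi_i\}+\mathrm E(u_i-u_i^\dagger\mid\mathcal G)+(m_i^\dagger-m_i).$$

The preceding bound and Jensen's inequality handle the first term. The second has expected squared norm at most $Cn\eta$. The third has expected squared norm $o(n)$ on average over $i$, by (12) and (C2). ∎

### S.2 Proof of Theorem 1

Condition on the ranks. For a true null, $P_{ij}$ is a valid $p$-value. Put $b=\alpha/(k_{ij}h_q^2)$. There are at least $\hat k$ rejections, so this null contributes at most

$$\max_{k\le q}\frac{I\{P_{ij}\le bk\}}k=\sum_{k<q}\frac{I\{P_{ij}\le bk\}}{k(k+1)}+\frac{I\{P_{ij}\le bq\}}q$$

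to the false discovery proportion. The expectation is at most $bh_q$. Summing over pairs gives at most $\alpha$. ∎

### S.3 Proof of Theorem 2

*Step 1: Expansion of the statistics.* We show that, outside an event of probability $o(1)$ and uniformly over pairs,

$$T_{ij}=\{1+o(1)\}\Big[\sqrt{\frac{2r\log p}{1+c_{ij}^2}}\;\frac{g_i'Dg_j}{\delta}+\xi_{ij}\Big]+o(\sqrt{\log p}). \tag{14}$$

Here $\mathrm P(|\xi_{ij}|>x\mid\mathcal F)\le2\exp[-\{1-o(1)\}x^2/2]$ for $0\le x\le\log p$, where $\mathcal F$ is a $\sigma$-field that determines $D$, $g$, and $c$. We also verify two properties:

(i) Up to total variation error $o(1)$, $(g,c)$ is independent of $D$ and has its law under $\mathrm P_0$.

(ii) Any $\lceil\log^5p\rceil$ entries of any $g_i$ have sum of squares at most $C$, and $\epsilon\max_i\|g_i\|^4\le n^{-c}$.

*The split statistic.* Let $\mathcal F$ be generated by $\Sigma$, $D$, and the training sums. Both $Z_k^+$ and $Z_k^-$ have law $N(0,\Sigma)$, which gives (i). The projection of $s_i(x)/\sqrt{v_{ii}}$ on the linear functions is $g_i'x$. Thus $g_i'\Sigma g_i\le1$, which gives (ii).

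The cross-covariance of $Z_k^+$ and $Z_k^-$ is $D/2$, so their canonical correlations are at most $\varrho=n^{-1/5}$. By Mehler's formula, Hermite components of different degrees are orthogonal, and components of degree $d$ have correlation at most $\varrho^d$ in absolute value. Since the $s_i$ are odd,

$$\mathrm E\{s_i(Z_k^+)s_j(Z_k^-)\mid\mathcal F\}=\sqrt{v_{ii}v_{jj}}\,\{g_i'Dg_j/2+O(\varrho^3)\},$$

and $\varrho^3=o(\delta)$. Apply the same formula to $s_i^2$, $s_j^2$, and $s_is_j$. It bounds the second moment of each summand in (3) by

$$2(v_{ii}v_{jj}+v_{ij}^2)+C\varrho\log^4p .$$

The summands are bounded by $2\log^2p$, and $v_{ii}\ge1/\log p$. Hoeffding's inequality gives $\max_{i,j}|\hat v_{ij}-v_{ij}|\le n^{-1/3}$ with probability tending to one. Bernstein's inequality now gives (14), because $\sqrt{h/2}\,\delta\sim\sqrt{2r\log p}$.

*The pooled statistic.* Let $\mathcal F$ be generated by $\Sigma$, $D$, and $Z'Z$. By equivariance, $g$ and $c$ are functions of $(\Sigma,Z'Z)$. Under (5), with probability tending to one, the graph of $D$ has bounded degree and involves a set $\mathcal S$ of at most $Cn^{1-\gamma}$ variables. Then $\|D\|\le C\delta$, and Lemma 2 gives (i).

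Standard bounds for Gaussian matrices give, with probability tending to one, $\|U\|^2\le C(n+p)$ and $\|U_{\mathcal S}\|^2\le Cn$. They also give $\|U_{\mathcal K}\|^2\le Cn$ for all sets $\mathcal K$ of $\lceil\log^5p\rceil$ columns. These hold under $\mathrm P_0$ and transfer by Lemma 2. Since $g_i=U'a_i/\sqrt N$ and $\epsilon(1+p/n)^2\le n^{-c}$, property (ii) follows.

Put $M=U\tilde DU'/4$. By (11), the density of $Z$ is a function of $Z'Z$ times $\exp\{\mathrm{tr}(HM)\}$. Its law is therefore unchanged if we replace $Z$ by $OZ$, where $O$ is drawn from Haar measure tilted by $\exp\{\mathrm{tr}(QM)\}$. The statistic becomes $\mathrm{tr}(QB)$, where

$$B=\frac{\sqrt N(a_ia_j'+a_ja_i')}{2\sqrt{1+c_{ij}^2}},\qquad \|B\|_F^2\le N/2.$$

We have $\|M\|\le Cn\delta$ and $\|M\|_*\le Cn^{2-\gamma}\delta$. Hence (7) gives $\|\mathrm E_MQ-UDU'/(2N)\|=o(\delta)$, which yields the mean in (14). By (8), the variance of $\mathrm{tr}(QB)$ is at most $1+o(1)$ under every tilt $M+\lambda B$ with $|\lambda|\le\log p$. Chernoff's bound gives the tail estimate.

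*Step 2: The effect of other changes.* Fix $\kappa>0$. Let $D^{(ij)}$ be $D$ with the entries $(i,j)$ and $(j,i)$ set to zero. By (i), we may condition on $(g,c)$ and treat $D$ as independent of them.

By (ii), at most $2\log^5p$ indices $k$ satisfy $\max(|g_{ik}|,|g_{jk}|)>\log^{-2}p$. The probability that a change joins two such indices is at most $2\epsilon\log^{10}p$. For every other pair $\{k,l\}$, the coefficient $g_{ik}g_{jl}+g_{il}g_{jk}$ is $O(\log^{-2}p)$. These pairs contribute to $g_i'D^{(ij)}g_j/\delta$ a centered sum with variance at most $2n^{-c}$. Bernstein's inequality gives, for large $n$,

$$\mathrm P(|g_i'D^{(ij)}g_j|>\kappa\delta\mid g,c)\le3\epsilon\log^{10}p. \tag{15}$$

*Step 3: Ranking and confirmation.* Let $\mathcal C$ be the set of pairs with $T_{ij}^2\ge(2\beta+\zeta)\log p$, and take $\kappa$ small. By (14), (15), and Markov's inequality, $|\mathcal C|\le\bar q\log^{11}p$ with probability tending to one.

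For a changed pair,

$$g_i'Dg_j=D_{ij}(g_{ii}g_{jj}+g_{ij}g_{ji})+g_i'D^{(ij)}g_j,$$

and $g_{ij}g_{ji}$ is negligible by (ii). Thus $\mathcal C$ contains all the changed pairs with $r\Lambda_{ij}>\beta+\zeta$, except for $o(\bar q)$ in expectation.

Bernstein's inequality for sample second moments gives $\mathrm P_\rho(|\hat\rho_1-\rho|\ge x)\le Ce^{-cn_cx^2}$, uniformly in $\rho$. A changed pair has $|\rho_{ij1}-\rho_{ij2}|\ge c_0\delta$. With probability tending to one it therefore has $P_{ij}\le Ce^{-c\sqrt{\log p}}$.

Let $\mathcal C_1$ consist of the changed pairs in $\mathcal C$ that satisfy this inequality. Their ranks are at most $\bar q\log^{11}p$. If $|\mathcal C_1|\ge\bar q/\log p$, then $k_{ij}P_{ij}\le\alpha|\mathcal C_1|/h_q^2$ on $\mathcal C_1$ for large $n$, so all of $\mathcal C_1$ is rejected. Hence, with probability tending to one, there are at least $|\mathcal C_1|-\bar q/\log p$ true rejections. Since $q_1/\bar q\to1$ in $L^2$, the theorem follows. ∎

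### S.4 Proof of Theorem 3

*Step 1: Reduction to one pair.* Let $\phi_{ij}$ indicate that $(i,j)$ is rejected and that there are at most $\bar q\log p$ rejections in all. With more rejections than that, the false discovery proportion is at least $1-q_1/(\bar q\log p)$. Therefore

$$\mathrm{Power}-\mathrm{FDR}\le\frac1q\sum_{i<j}\mathrm E(\phi_{ij}\mid D_{ij}\ne0)+o(1),\qquad \frac1q\sum_{i<j}\mathrm E(\phi_{ij}\mid D_{ij}=0)\le2\epsilon\log p. \tag{16}$$

Fix a pair and a value $b=\pm\delta$, and put $\eta=n^{-1/5}$. Consider an auxiliary experiment with $n$ rows and baseline $\Sigma-\eta I$. In it, $\mathrm P_0$ has no change and $\mathrm P_1$ has the single change $D_0=b(e_ie_j'+e_je_i')$.

Draw $D^{(ij)}$ from its prior, and add independent normal noise with covariance $\eta I\mp D^{(ij)}/2$ to the rows of the two groups. Up to total variation error $O(p^{-4})$, this reproduces the original data given $D_{ij}=0$ and given $D_{ij}=b$, respectively.

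In the rest of the proof, $Z$, $\Omega$, $U$, $m$, and $\ell$ refer to the auxiliary experiment. Its marginal likelihood ratio is $L=\mathrm E_0(\ell\mid Z)$. Every randomized test $\phi$ satisfies $\mathrm E_1\phi\le\mathrm P_1(L>\tau)+\tau\mathrm E_0\phi$. Take $\tau=p^{\beta-\zeta/2}$. By (16), it suffices to show, for each sign of $b$, that

$$\frac1q\sum_{i<j}\mathrm P_1(L>p^{\beta-\zeta/2})\le\Psi_n(\beta-\zeta)+o(1). \tag{17}$$

By Lemma 2, events determined by $(\Sigma,Z'Z)$ have the same probability under $\mathrm P_0$ and $\mathrm P_1$, up to $o(1)$.

*Step 2: Good events.* Let $\mathcal A$ be the event that $|u_k'u_l/n-\omega_{kl}|\le n^{-1/3}$ for $k,l\in\{i,j\}$. It has probability tending to one under both laws. Define

$$M=UD_0U'/4,\qquad \bar M=mD_0m'/4,\qquad \bar L=\exp\{\mathrm{tr}(H\bar M)-\|\bar M\|_F^2/n\}.$$

On $\mathcal A$, the last two terms of (11) sum to $-n\,\mathrm{tr}\{(\Omega D_0)^2\}/16+o(1)$, which equals $-\|M\|_F^2/n+o(1)$. Since $n\delta^3\to0$,

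$$\log\ell=\mathrm{tr}(HM)-\|M\|_F^2/n+o(1)\quad\text{on }\mathcal A. \tag{18}$$

Put $L_{\mathcal A}=\mathrm E_0(\ell I_{\mathcal A}\mid Z)$. Then

$$\mathrm P_1(L>2L_{\mathcal A})\le2\mathrm E_0(L-L_{\mathcal A})=2\mathrm P_1(\mathcal A^c)\to0. \tag{19}$$

Given $Z$, draw $\Sigma^*$ from its $\mathrm P_0$-posterior, independently of $\Sigma$. Mark the corresponding quantities by a star. Let $\Delta_i$ be the maximum of $|x'(u_i-m_i)|/(\sqrt n\|x\|)$ over the nonzero columns $x$ of $m$ and $U^*$. For constants $\kappa\in(0,1)$ and $K$, define

$$G_i=\{\|m_i\|\le C\sqrt n,\ \ \mathrm P_0(\Delta_i>\kappa\mid\Sigma,Z)\le p^{-K}\}.$$

Apply Lemma 3 to the normalized columns of $m$ and of $\lceil p^K\rceil$ independent posterior draws of $U^*$. If the conditional probability in $G_i$ exceeds $p^{-K}$, then with conditional probability at least $1/2$ this list contains an $a$ with $|a'(u_i-m_i)|>\kappa\sqrt n$. Together with (13), this gives $p^{-1}\sum_i\mathrm P_0(G_i^c)\to0$.

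Set $G=\mathcal A\cap G_i\cap G_j$. The posterior depends on $Z$ only through $Z'Z$, so $G$ is determined by $(\Sigma,Z'Z)$. Hence $\mathrm P_1(G^c)\to0$ on average over pairs.

The matrix $M-\bar M$ is $b/4$ times the sum of $(u_i-m_i)u_j'+m_i(u_j-m_j)'$ and its transpose. It follows that

$$|\langle M-\bar M,\bar M\rangle|/n\le C\kappa\log p\quad\text{on }G, \tag{20}$$

$$|\langle M-\bar M,M^*-\bar M\rangle|/n\le C\min(\Delta_i+\Delta_j,1)\log p\quad\text{on }G\cap\mathcal A^*. \tag{21}$$

The constants here do not depend on $\kappa$ or $K$.

*Step 3: Comparison of $L$ with $\bar L$.* Under $\mathrm P_0$, the law of $(\Sigma,\Sigma^*,Z)$ is invariant under $Z\mapsto OZ$. Average over $O$, using (18) and then (9) with $A=M+M^*-\bar M$. This gives

$$\begin{aligned}\mathrm E_1(I_GL_{\mathcal A}/\bar L)&=\mathrm E_0(I_{G\cap\mathcal A^*}\,\ell\ell^*/\bar L)\\&\le2\,\mathrm E_0\big[I_{G\cap\mathcal A^*}\exp\{2\langle M-\bar M,M^*-\bar M\rangle/n\}\big]\\&\le2p^{C\kappa}+4p^{C-K}.\end{aligned}$$

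The last line uses (21) and the definition of $G$. Choose $K=C$. By Markov's inequality and (19), $L\le p^{(C+1)\kappa}\bar L$ on $G$, outside an event of $\mathrm P_1$-probability $o(1)$.

The same averaging with $A=M+\kappa\bar M$, together with (20), gives

$$\mathrm E_1\big[I_G\exp\{\kappa\,\mathrm{tr}(H\bar M)-2\kappa\|\bar M\|_F^2/n\}\big]\le2p^{C\kappa^2}.$$

So, with the same kind of exception, $\log\bar L\le\|\bar M\|_F^2/n+(C+1)\kappa\log p$. Finally,

$$\frac{\|\bar M\|_F^2}{n\log p}=r\,\frac{\|m_i\|^2\|m_j\|^2+(m_i'm_j)^2}{n^2}.$$

This is a function of $Z'Z$, so we may evaluate its law under $\mathrm P_0$. By (13), it then differs negligibly from $rJ_iJ_j$. Taking $\kappa$ small proves (17). ∎

### S.5 Proof of Theorem 4

By Theorem 2, it suffices to make $\Lambda_{ij}-J_iJ_j$ negligible under $\mathrm P_0$ on the event $rJ_iJ_j>\beta$. By (13), we may assume on this event that $J_i$ and $J_j$ are bounded away from zero and infinity.

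Under (5), use the pooled statistic with $a_i=m_i/\|m_i\|$, where $m=-\nabla\log f_{N,0}(Z)$ and $0/0=0$. These vectors are equivariant because $f_{N,0}$ is rotation invariant. We have

$$g_{ii}=\frac{\|m_i\|}{\sqrt N}+\frac{a_i'(u_i-m_i)}{\sqrt N},\qquad c_{ij}=\frac{m_i'm_j}{\|m_i\|\|m_j\|}.$$

Lemma 3 and (13) give the claim.

Under (C3), use the split statistic. Let $s(x)$ be the last row of $-\nabla\log f_{n_0+1,0}$, evaluated at the training rows followed by $x$. This function is odd in $x$. At a new observation its entries have bounded fourth moments, by Jensen's inequality. Truncation at $\pm\log p$ therefore changes each entry by $o(1)$ in mean square.

The efficiencies depend only on $\Sigma$ and the training rows. Identify these with the first $n_0$ rows of $Z^{n,0}$, and write $m=m^{n,0}$. For each later row $Z_k$, (12) and (C3) show that $s(Z_k)$ differs from the $k$th row of $m$ by $o(p)$ in expected squared norm. The later rows are independent given $\Sigma$ and the training rows. The Chebyshev and Cauchy–Schwarz inequalities now show that

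$$v_{ii}-J_i,\qquad v_{ij}-m_i'm_j/n,\qquad \sqrt{v_{ii}}\,g_{ii}-m_i'u_i/n$$

are negligible. By Lemma 3, so is $m_i'u_i/n-J_i$. Together with (13), this gives the claim.

For the last assertion, take $\alpha=1/\log p$, apply Theorems 1 and 3, and let $\zeta\downarrow0$. ∎

### S.6 Proofs of the Propositions

*Proof of Proposition 1.* (a) The Kullback–Leibler divergence between $N(0,\Sigma)$ and $N(0,\Sigma^*)$ is at most $\|\Sigma-\Sigma^*\|_F^2/(2c_0^2)$. Comparison with the uniform mixture over a net of the support shows that the mutual information $\mathcal I$ between $\Sigma$ and $Z^{n,0}$ is $o(np)$. Choose $n_0=o(n)$ and $\tau\to0$ such that $\mathcal I=o(\tau n_0p)$.

Put $\bar\omega(t)=p^{-1}\mathrm E\,\mathrm{tr}(\Sigma+tI)^{-1}$. De Bruijn's identity states that, under the addition of normal noise of variance $t$, entropy increases at the rate of half the Fisher information (Stam 1959). Thus the mutual information between $\Sigma$ and $Z^{n_0,t}$ has derivative $-n_0p\{\bar\omega(t)-\bar J(n_0,t)\}/2$. It starts below $\mathcal I$ and stays nonnegative, so $\bar\omega(t)-\bar J(n_0,t)=o(1)$ for some $t\in[0,\tau]$. By monotonicity,

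$$\bar\omega(0)-o(1)\le\bar J(n_0,0)\le\bar J(n,-t_n)\le\bar\omega(-t_n)=\bar\omega(0)+o(1).$$

This proves (C2) and (C3). It also gives $\mathrm E\|U-m^{n,0}\|_F^2=o(np)$, so $J_i-\omega_{ii}$ is negligible.

(b) Since $\omega_{ii}\ge1/\sigma_{ii}\ge c_0$, the vector $w_i^\circ=\Omega e_i/\omega_{ii}$ is feasible for large $n$. Let $(\hat\sigma_{kl})$ be the training second moments. As in Greenshtein and Ritov (2004),

$$(w_i-w_i^\circ)'\Sigma(w_i-w_i^\circ)=w_i'\Sigma w_i-\omega_{ii}^{-1}\le2n^{2/5}\max_{k,l}|\hat\sigma_{kl}-\sigma_{kl}|=o_{\mathrm P}(1).$$

Truncation has vanishing effect in mean square. Hence, uniformly, $g_{ii}^2=\omega_{ii}+o_{\mathrm P}(1)$ and $c_{ij}=\omega_{ij}/\sqrt{\omega_{ii}\omega_{jj}}+o_{\mathrm P}(1)$. The latter array is negligible because $\|\Omega\|_F^2\le p/c_0^2$. ∎

*Proof of Proposition 2.* Condition (C1) follows from $\Sigma\succeq\sigma^2I$ and chi-squared concentration. Let $N/n\to1$ and $t\to0$. Write $Z^{N,t}=FL'+\sqrt{\sigma^2+t}\,W$, where $F$ and $W$ are independent standard normal matrices. Given $F$, the columns of $Z=Z^{N,t}$ are independent $N(0,K)$ vectors, with

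$$K=(\sigma^2+t)I+(1-\sigma^2)FF'/k .$$

Differentiating this mixture density gives $m=\mathrm E(K^{-1}Z\mid Z)$.

Let $\hat K$ be $ZZ'/p$ with its eigenvalues truncated below at $\sigma^2/2$. Since $p/n\to\infty$, $\|ZZ'/p-K\|\to0$ in probability, and the truncation is inactive with probability tending to one. Both inverses are bounded and $\|Z\|_F^2/(np)$ is uniformly integrable. Hence $\mathrm E\|(\hat K^{-1}-K^{-1})Z\|_F^2=o(np)$. By the optimality of conditional expectation, $\mathrm E\|m-K^{-1}Z\|_F^2=o(np)$ as well.

Given $F$, the variable $\|K^{-1}z_i\|^2/N$ has mean $\mathrm{tr}(K^{-1})/N$ and variance $O(1/N)$. By the Marchenko–Pastur law this mean tends to $1/v$, where (6) is the equation for the Stieltjes transform. The limit is the same for all the sequences $N$ and $t$ considered. This proves (C2) and the claim about $J_i$.

Finally, $\|\hat K^{-1}z_i-m_i\|/\sqrt n$ is negligible. The stated vectors $a_i$ therefore have the same limiting efficiency as those in Section S.5. ∎

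*Proof of Proposition 3.* If LCT-N makes $R$ rejections, its threshold either equals $2\sqrt{\log p}$ or satisfies $2q\{1-\Phi(\hat t)\}\le\alpha\max(R,1)$. Thus $R\le\bar q\log p$ implies $\hat t^2\ge\{2\beta-o(1)\}\log p$.

For normal data, the estimates in the denominator of its statistic are consistent. At a changed pair, the square of that statistic is therefore

$$\frac{2r\log p}{\sigma_{ii}\sigma_{jj}(1-\rho_{ij}^2)^2}\{1+o_{\mathrm P}(1)\}.$$

The first inequality in (16), which does not use (C2), completes the proof. ∎
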